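# Weakly Commutative Aggregation without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many states and unbounded utility, Yang (2024) shows that a rule for aggregating expert beliefs which satisfies Pareto and Monotonicity is weakly commutative exactly when it is a dual-self rule. Assuming only three or more states and finitely valued acts, I show that Pareto is redundant and that the equality case of Monotonicity suffices. If Pareto is kept and utility ranges over the real line, Monotonicity can be reduced to invariance in distribution if and only if states outnumber experts. Both results rest on a characterization that uses neither assumption. With infinitely many states, invariance in distribution, an interiority condition on fair bets, and Weak Commutativity characterize dual-self rules whose weights may depend on the stakes. With finitely many states, and stochastic monotonicity in place of invariance, this representation holds whenever two states pay the same or the experts agree on some state. Elsewhere it holds up to an error of order $|\Omega|^{-2}$, and this order is sharp for a fixed number of experts.

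## 1. Introduction

When should it be irrelevant whether experts update before or after their beliefs are aggregated? Yang (2024) proposes *Weak Commutativity*: the order should not matter if the experts agree about everything that the news rules out. The main result of that paper (Theorem 3.3 of the July 2024 version) says that this axiom characterizes the *dual-self rules*. Under such a rule, a decision-maker (DM) values an act by a max-min over weighted averages of the experts' expected utilities.

That theorem maintains two assumptions, together called *regularity*. Pareto asks the DM to follow unanimous rankings. Monotonicity asks her to value an act more when every expert's expected utility for it rises. Jointly they force her to ignore everything about a report except its expected utility. The following example, due to Bommier, Fabre, Goussebaïle and Heyen (2021), shows what this excludes.

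**Thought Experiment 1** (Equal Means, Opposite Reasons). A project yields utility $0$, $1/2$ or $1$. One expert is sure of $1/2$. The other rules out $1/2$ and finds $0$ and $1$ equally likely. Regularity forces the DM to value the project at $1/2$. A cautious DM might instead ask, for each threshold, how likely the project is to exceed it, and accept the lower answer. She values the project at $1/4$.

The cautious DM violates both Pareto and Monotonicity, yet she satisfies Weak Commutativity. This paper determines how much of the dual-self representation is due to commutativity and how much to regularity. Throughout, there are at least three states and acts take finitely many values.

First, Pareto can be deleted from Yang's theorem. Monotonicity is needed only in its equality case, utility may be bounded, and the state space may be infinite (Theorem 3.1).

Second, suppose Pareto is kept and utility ranges over $\mathbb R$. Then Monotonicity can be replaced by *Distribution Invariance*, which says that the value of an act is unaffected by changes of belief that preserve each expert's distribution of payoffs. This replacement is possible exactly when states outnumber experts (Theorem 3.2).

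Third, both assumptions can be dropped (Theorem 3.3). With infinitely many states, Distribution Invariance, a mild condition on fair bets, and Weak Commutativity are equivalent to the representation

$$\varphi(U_{\boldsymbol\mu}(f))=\max_{\Lambda\in\boldsymbol\Lambda}\min_{s\in\Lambda}\sum_{i=1}^n\int s_i(u\circ f)\,d\mu_i ,$$

where each $s=(s_1,\dots,s_n)$ divides an increasing index $\varphi$ into nondecreasing shares. Yang's rules are those with $\varphi(t)=t$ and $s_i(t)=\lambda_it$.

With finitely many states, I assume monotonicity in first-order stochastic dominance in place of invariance. The formula then holds whenever the act has a tie or the experts agree on some state. It can fail otherwise, and Proposition 3.1 gives the exact order of the error in the number of states.

### 1.1. Literature Review

**Commutativity.** Commutation of pooling and updating goes back to Madansky (1964). Genest (1984) shows that it conflicts with linear pooling, and Dietrich (2021) uses it to derive geometric pooling. The closest paper is Yang (2024), whose model and axiom I adopt. Its revised version also maintains Pareto, Monotonicity, finitely many states and unbounded utility. The reduction to bets in the proof of Theorem 3.1 is in the spirit of Yang's Lemma A.1 and of McConway (1981). Sets of weights on experts appear in Crès, Gilboa and Vieille (2011).

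**Aggregating distributions.** Bommier et al. (2021) give up Pareto and aggregate beliefs cautiously. Wang and Ziegel (2021) study risk measures that depend on the distributions of a loss under several given probabilities. Van Oosten and Wang (2025) axiomatize a Choquet model that first aggregates ambiguity into one distribution. Hill (2026) aggregates confidence in beliefs by a rule that commutes with updating. To my knowledge, the rules of Theorem 3.3 have not been characterized before.

**Max-min representations.** The dual-self form and its interpretation come from Chandrasekher, Frick, Iijima and Le Yaouanq (2022). Step 5 of Appendix A adapts the minimax representation of Akian, Gaubert and Hochart (2018, Theorem 3.10) from a vector space to a nonconvex cone. Step 2 is a three-state version of the Kolmogorov–Nagumo–de Finetti theorem on means (see Hardy, Littlewood and Pólya, 1952).

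Section 2 gives the model, Section 3 the results, and Section 4 a discussion of the assumptions. Proofs are in the appendices.

## 2. Setup

The state space $\Omega$ is a measurable space whose singletons are measurable. It has $m\ge3$ states, with $m=\infty$ if it is infinite. The experts are $N=\{1,\dots,n\}$, where $2\le n<\infty$. A *profile* $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ lists a probability measure on $\Omega$ for each expert.

Outcomes form a convex set $X$, on which the DM has a nonconstant affine utility $u$. The interval $T=u(X)$ may be bounded, and I normalize $0\in T$. Acts are measurable maps $f:\Omega\to X$ with finitely many values.

An aggregation rule assigns to each profile a weak order over acts that agrees with $u$ on constants, respects statewise dominance and is mixture continuous. Such an order depends on $f$ only through $v=u\circ f$, so I call $v$ the act. It is represented by certainty equivalents measured in utility. This gives the following working definition.

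**Definition 2.1.** An *aggregation rule* is a family of functions $U_{\boldsymbol\mu}$ from acts to $T$. Each is nondecreasing, continuous along line segments, and satisfies $U_{\boldsymbol\mu}(c)=c$ for constants $c$.

Write $\mu_i\cdot v=\int v\,d\mu_i$ and $\boldsymbol\mu\cdot v=(\mu_i\cdot v)_{i\in N}$. Vectors are compared coordinatewise. Yang's regularity consists of two conditions.

- **Pareto.** If $\boldsymbol\mu\cdot v\ge\boldsymbol\mu\cdot w$, then $U_{\boldsymbol\mu}(v)\ge U_{\boldsymbol\mu}(w)$.
- **Monotonicity.** If $\boldsymbol\mu'\cdot v\ge\boldsymbol\mu\cdot v$, then $U_{\boldsymbol\mu'}(v)\ge U_{\boldsymbol\mu}(v)$.

I use the following weaker conditions.

- **Mean Invariance.** If $\boldsymbol\mu'\cdot v=\boldsymbol\mu\cdot v$, then $U_{\boldsymbol\mu'}(v)=U_{\boldsymbol\mu}(v)$.
- **Stochastic Monotonicity.** If $\mu_i'(v>t)\ge\mu_i(v>t)$ for all $i$ and $t$, then $U_{\boldsymbol\mu'}(v)\ge U_{\boldsymbol\mu}(v)$.
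- **Distribution Invariance.** If $\mu_i'(v>t)=\mu_i(v>t)$ for all $i$ and $t$, then $U_{\boldsymbol\mu'}(v)=U_{\boldsymbol\mu}(v)$.
- **Interiority.** If all experts hold the same belief, under which $v$ equals $x$ or $y>x$ with probability $1/2$ each, then $x<U_{\boldsymbol\mu}(v)<y$.

Monotonicity implies Mean Invariance and Stochastic Monotonicity. Each of these two implies Distribution Invariance. Pareto implies $U_{\boldsymbol\mu}(v)=\mu_1\cdot v$ at unanimous profiles, and hence Interiority.

For an event $E$, the act $vEh$ equals $v$ on $E$ and $h$ elsewhere. The profile of Bayesian posteriors given $E$ is $\boldsymbol\mu^E$.

**Axiom 1** (Weak Commutativity). Suppose the experts' beliefs coincide on all events contained in $E^c$, and $\mu_1(E)>0$. Then for all acts $v,w$,

$$U_{\boldsymbol\mu^E}(v)\ge U_{\boldsymbol\mu^E}(w)\iff U_{\boldsymbol\mu}(vEh)\ge U_{\boldsymbol\mu}(wEh)\ \text{ for every act }h .$$

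The revised version of Yang (2024) imposes this only when $E^c$ is a single state. For finite $\Omega$ the two forms are equivalent, as one sees by removing the states of $E^c$ one at a time.

## 3. Weakly Commutative Aggregation Rules

I begin with the two results on dual-self rules and then state the general characterization. The appendices treat the general case first.

### 3.1. Dual-self Rules without Pareto

A *collection* on a compact convex metrizable set is a nonempty family of nonempty closed convex subsets that is compact in the Hausdorff topology. Let $\Delta N$ be the simplex of weights on $N$. A rule is a *dual-self rule* if, for some collection $\boldsymbol\Lambda$ on $\Delta N$ and all $(\boldsymbol\mu,v)$,

$$U_{\boldsymbol\mu}(v)=\max_{\Lambda\in\boldsymbol\Lambda}\min_{\lambda\in\Lambda}\sum_i\lambda_i\,\mu_i\cdot v. \tag{1}$$

**Theorem 3.1.** *An aggregation rule is a dual-self rule if and only if it satisfies Mean Invariance and Weak Commutativity.*

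Dual-self rules are regular. Theorem 3.1 therefore contains Yang's theorem, and it shows that Monotonicity and Weak Commutativity imply Pareto.

### 3.2. Dual-self Rules without Monotonicity

Whether Pareto can take over the role of Monotonicity depends on the number of experts.

**Theorem 3.2.** *Suppose $T=\mathbb R$.*

1. *If $n<m$, an aggregation rule is a dual-self rule if and only if it satisfies Pareto, Distribution Invariance and Weak Commutativity.*
2. *If $n\ge m$, some aggregation rule satisfies Pareto, Stochastic Monotonicity and Weak Commutativity and is not a dual-self rule.*

### 3.3. Stake-dependent Dual-self Rules

An *index* is a continuous, strictly increasing function $\varphi:T\to\mathbb R$ with $\varphi(0)=0$. A *division* of $\varphi$ is a tuple $s=(s_1,\dots,s_n)$ of nondecreasing functions on $T$ with $s_i(0)=0$ and $\sum_i s_i=\varphi$.

The increments of each $s_i$ are bounded by those of $\varphi$. By the Arzelà–Ascoli theorem, the convex set $S_\varphi$ of divisions is compact and metrizable under uniform convergence on compact subsets of $T$.

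**Definition 3.1.** A rule is a *stake-dependent dual-self rule* if there are an index $\varphi$ and a collection $\boldsymbol\Lambda$ on $S_\varphi$ such that, for all $(\boldsymbol\mu,v)$,

$$\varphi(U_{\boldsymbol\mu}(v))=R(\boldsymbol\mu,v):=\max_{\Lambda\in\boldsymbol\Lambda}\min_{s\in\Lambda}\sum_i\int s_i(v)\,d\mu_i. \tag{2}$$

One can write $ds_i(t)=\lambda_i(t)\,d\varphi(t)$ with $\lambda(t)\in\Delta N$. Here $\lambda_i(t)$ is the weight given to expert $i$ on the question of whether the payoff will exceed $t$. Optimism and Pessimism play the same game as in (1), but over schedules of weights.

Call a pair $(\boldsymbol\mu,v)$ *reducible* if $v$ takes the same value in two states, or if all experts assign the same probability to some state. When $\Omega$ is infinite, every pair is reducible.

**Theorem 3.3.**

1. *Suppose $\Omega$ is infinite. An aggregation rule is a stake-dependent dual-self rule if and only if it satisfies Distribution Invariance, Interiority and Weak Commutativity.*
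2. *Suppose $\Omega$ is finite, and the rule satisfies Stochastic Monotonicity and Interiority. Then Weak Commutativity holds if and only if the rule coincides with a stake-dependent dual-self rule at every reducible pair.*

**Sketch of the Proof.** At unanimous profiles, Weak Commutativity yields expected utility for some index $\varphi$. In these units, the value of an act is affine under mixing with risks on which the experts agree. It is therefore described by a positively homogeneous function $W$ of their disagreement.

Stochastic Monotonicity gives a Lipschitz bound on $W$, but only between disagreements whose payoffs fit together into $\Omega$. The key step extends the bound to all disagreements involving at most $m-1$ payoffs. It exchanges payoffs one at a time, never uses more than $m$ of them, and loses nothing in the bound. A separation argument then gives (2).

On a finite state space most pairs are not reducible, and the restriction in part 2 cannot be removed. The next result measures how far (2) can fail.

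**Proposition 3.1.** *Suppose $\Omega$ is finite. Consider a rule satisfying Stochastic Monotonicity, Interiority and Weak Commutativity, and any $(\varphi,\boldsymbol\Lambda)$ for which (2) holds at reducible pairs. Let $\operatorname{osc}(v)=\varphi(\max v)-\varphi(\min v)$.*

1. *At every pair, $|\varphi(U_{\boldsymbol\mu}(v))-R(\boldsymbol\mu,v)|\le 2n\operatorname{osc}(v)/(m-2)^2$.*
2. *There is such a rule for which, however $(\varphi,\boldsymbol\Lambda)$ is chosen, this error is at least $\operatorname{osc}(v)/(12m^2)>0$ at some pair.*

### 3.4. Examples

Both examples take $T=\mathbb R$ and $\varphi(t)=t$.

**Caution at every threshold.** If $\boldsymbol\Lambda=\{S_\varphi\}$, then (2) becomes

$$U_{\boldsymbol\mu}(v)=\min v+\int_{\min v}^\infty\min_i\mu_i(v>t)\,dt .$$

This is the DM of Thought Experiment 1.

**Specialists.** Let $n=2$, and use the single division $s_1(t)=\min\{t,0\}$, $s_2(t)=\max\{t,0\}$. The DM consults expert 1 about losses and expert 2 about gains.

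Suppose the experts are sure of two different states, in which an act pays $1$ and $0$ respectively. The DM finds this act indifferent to the constant $0$. After both are mixed equally with the constant $-2$, their values are $-1/2$ and $-1$. So Yang's equivalence between Weak Commutativity and C-Independence depends on regularity.

## 4. Discussion

**Three states are needed in Theorem 3.1.** With two states and a nonlinear index $\varphi$, the rule $\varphi^{-1}(\int\varphi(v)\,d\mu_1)$ satisfies Monotonicity and Weak Commutativity but violates Pareto.

**Interiority is needed in Theorem 3.3.** Let $U_{\boldsymbol\mu}(v)$ be the lowest payoff to which some expert gives positive probability. This rule satisfies Stochastic Monotonicity and Weak Commutativity. It violates (2) at unanimous fair bets.

**Distribution Invariance is needed in Theorem 3.2.** Let $\Omega$ be finite, and pool linearly with weights that depend arbitrarily on the set of states about which the experts disagree. The conditioning in Axiom 1 leaves this set unchanged, so Pareto and Weak Commutativity hold. The rule is not dual-self if two different two-state sets receive different weights.

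I leave open whether Distribution Invariance can replace Stochastic Monotonicity in part 2 of Theorem 3.3, and what Theorem 3.2 becomes when $T\ne\mathbb R$.

## Appendix A. Proof of Theorem 3.3

Put $k=m-1$, so that $k\ge2$, with $k=\infty$ if $\Omega$ is infinite. The *law* of $(\boldsymbol\mu,v)$ is the tuple $P=(P_1,\dots,P_n)$ of distributions of $v$ under the $\mu_i$. Its support is the union of the supports of the $P_i$. Let $\mathcal P$ be the set of tuples of distributions on $T$ whose support is finite and has at most $k$ points.

A single measure is identified with the tuple that repeats it. For a finitely supported signed measure $d$ on $T$, write $d\cdot\psi=\sum_x d(x)\psi(x)$.

Steps 1–5 prove the "only if" statements. Step 1 uses only Distribution Invariance and Weak Commutativity. Steps 2 and 3 also use Interiority.

### Step 1: Reduction to Laws

**Lemma A.1.** *There is $\bar U:\mathcal P\to T$ such that $U_{\boldsymbol\mu}(v)=\bar U(P)$ whenever $(\boldsymbol\mu,v)$ has law $P\in\mathcal P$.*

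*Proof.* Fix $P$ with support $A$. A *placement* is an injection $e:A\to\Omega$. Let $\boldsymbol\nu_e$ be the image of $P$ under $e$, and say that $v$ *fits* $e$ if $v(e(x))=x$ for all $x\in A$.

Apply Weak Commutativity to $\boldsymbol\nu_e$ and $E=e(A)$. Since $\boldsymbol\nu_e^E=\boldsymbol\nu_e$, acts that agree on $E$ have the same value at $\boldsymbol\nu_e$. So all acts fitting $e$ have a common value $U^e$ there. If $(\boldsymbol\mu,v)$ has law $P$, then $v$ fits some $e$, and $U_{\boldsymbol\mu}(v)=U^e$ by Distribution Invariance.

If $e$ and $e'$ differ at just one point, some act fits both, so $U^e=U^{e'}$ by Distribution Invariance. Any two placements are linked by such changes. Indeed, $|A|<m$ means that a vacant state always exists. We can thus send the points to their targets one by one, first moving any occupant of the target to a vacant state. Hence $U^e$ does not depend on $e$. ∎

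Define $M(x,y;\alpha)=\bar U(\alpha\delta_x+(1-\alpha)\delta_y)$, where $\delta_x$ is the point mass at $x$. Then $M(x,y;\alpha)=M(y,x;1-\alpha)$ and $M(x,y;1)=x$. By Definition 2.1, $M$ lies weakly between $x$ and $y$ and is separately continuous in them.

**Lemma A.2.** *If every expert gives the state $\omega$ probability $1-\alpha<1$, and $E=\Omega\setminus\{\omega\}$, then*

$$U_{\boldsymbol\mu}(v)=M\big(U_{\boldsymbol\mu^E}(v),v(\omega);\alpha\big). \tag{3}$$

*Proof.* Let $c=U_{\boldsymbol\mu^E}(v)$. Weak Commutativity with $h=v$ gives $U_{\boldsymbol\mu}(v)=U_{\boldsymbol\mu}(cEv)$. The law of $(\boldsymbol\mu,cEv)$ is $\alpha\delta_c+(1-\alpha)\delta_{v(\omega)}$. ∎

### Step 2: The Index

**Lemma A.3.** *There is an index $\varphi$ with $\varphi(M(x,y;\alpha))=\alpha\varphi(x)+(1-\alpha)\varphi(y)$ for all $x,y\in T$ and $\alpha\in[0,1]$.*

*Proof.* Apply (3) to three states paying $x,y,y$, with unanimous probabilities $\alpha\beta$, $\alpha(1-\beta)$, $1-\alpha$. This gives

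$$M(M(x,y;\beta),y;\alpha)=M(x,y;\alpha\beta), \tag{4}$$

which is also trivially true for $\alpha=0$.

Let $x>y$. By (4), $M(x,y;\cdot)$ is nondecreasing. By (4), Interiority and induction on $j$, we have $M(x,y;2^{-j})>y$ and $M(y,x;2^{-j})<x$. Therefore

$$y<M(x,y;\alpha)<x\qquad\text{for all }\alpha\in(0,1). \tag{5}$$

Fix $x_0<x_1$ in $T$ and put $\xi(\alpha)=M(x_1,x_0;\alpha)$. For $\beta\le\gamma$ with $\gamma>0$, (4) gives $\xi(\beta)=M(\xi(\gamma),x_0;\beta/\gamma)$. With (5), this shows that $\xi$ is strictly increasing. Using symmetry and (4) twice,

$$\begin{aligned}M(\xi(\beta),\xi(\gamma);\alpha)&=M\big(M(x_0,\xi(\gamma);1-\beta/\gamma),\xi(\gamma);\alpha\big)\\&=M\big(\xi(\gamma),x_0;1-\alpha+\alpha\beta/\gamma\big)=\xi(\alpha\beta+(1-\alpha)\gamma).\end{aligned}\tag{6}$$

By symmetry, the first and last expressions in (6) are equal for all $\beta,\gamma\in[0,1]$.

Take $\alpha=1/2$ and let $\gamma\downarrow\beta$. Separate continuity gives $M(\xi(\beta),\xi(\beta+);1/2)=\xi(\beta+)$, so $\xi(\beta+)=\xi(\beta)$ by (5). Left continuity follows in the same way. Thus $\xi$ is a homeomorphism from $[0,1]$ onto $[x_0,x_1]$, and by (6) its inverse satisfies the required identity there.

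Any solution $\psi$ of the identity on $[x_0,x_1]$ obeys $\psi(\xi(\alpha))=\alpha\psi(x_1)+(1-\alpha)\psi(x_0)$, so it is an affine function of $\xi^{-1}$. The solutions on an increasing sequence of compact intervals exhausting $T$ therefore agree, once normalized at two fixed points. They define $\varphi$, which we shift so that $\varphi(0)=0$. ∎

### Step 3: The Value of Disagreement

A *deviation* is a tuple $D=(D_1,\dots,D_n)$ of finitely supported signed measures on $T$, each of total mass zero. Let $\mathcal D$ be the cone of deviations whose support has at most $k$ points. If $(\boldsymbol\mu,v)$ is reducible with law $P$, then $P-P_1\in\mathcal D$.

**Lemma A.4.** *There is a positively homogeneous $W:\mathcal D\to\mathbb R$ with $W(0)=0$ such that*

$$\varphi(U_{\boldsymbol\mu}(v))=q\cdot\varphi+W(D) \tag{7}$$

*whenever the law of $(\boldsymbol\mu,v)$ is $q+D$, with $q$ a finitely supported distribution and $D\in\mathcal D$.*

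*Proof.* Put $V=\varphi\circ\bar U$. Let $P\in\mathcal P$ and a distribution $q$ be supported in a common finite set $A$ with $|A|\le k$. Then

$$V(\alpha P+(1-\alpha)q)=\alpha V(P)+(1-\alpha)\,q\cdot\varphi\qquad\text{for }\alpha\in(0,1]. \tag{8}$$

For $q=\delta_x$, place $A$ on $|A|$ states, let one further state pay $x$ with agreed probability $1-\alpha$, and apply (3) and Lemma A.3. The general case follows by mixing in the atoms of $q$ one at a time. In particular, $V(q)=q\cdot\varphi$.

Suppose $P,P'$ are supported in such a set $A$ and $P-P_1=t(P'-P_1')$ with $t>0$. Then $(P+tP_1')/(1+t)=(tP'+P_1)/(1+t)$. Applying (8) to both sides gives

$$V(P)-P_1\cdot\varphi=t\,\big(V(P')-P_1'\cdot\varphi\big). \tag{9}$$

Now let $D\in\mathcal D$ be nonzero with $D_1=0$. Choose a distribution $r$ with the same support as $D$, and $\varepsilon>0$ with $r+\varepsilon D\ge0$. Define

$$W_0(D)=\big(V(r+\varepsilon D)-r\cdot\varphi\big)/\varepsilon,\qquad W_0(0)=0 .$$

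By (9), $W_0$ is independent of these choices and positively homogeneous. The support of any $P$ contains that of $P-P_1$. So (9) also gives, for pairs with law $P\in\mathcal P$,

$$\varphi(U_{\boldsymbol\mu}(v))=P_1\cdot\varphi+W_0(P-P_1). \tag{10}$$

Suppose next that $P\notin\mathcal P$ but $P-P_1\in\mathcal D$. Then $\Omega$ is finite, $v$ is injective, $P$ has $m$ support points, and the experts give some state $\omega$ a common probability $1-\alpha<1$. Write $P=\alpha P'+(1-\alpha)\delta_{v(\omega)}$ with $P'\in\mathcal P$. By (3) and Lemma A.3,

$$\varphi(U_{\boldsymbol\mu}(v))=\alpha V(P')+(1-\alpha)\varphi(v(\omega))=P_1\cdot\varphi+\alpha W_0(P'-P_1').$$

Since $P-P_1=\alpha(P'-P_1')$, (10) holds again.

Finally, set $W(D)=D_1\cdot\varphi+W_0(D-D_1)$ for $D\in\mathcal D$. If $P=q+D$, then $P-P_1=D-D_1\in\mathcal D$, and (10) is (7). ∎

### Step 4: A Lipschitz Bound

From here on we use Stochastic Monotonicity. It is assumed when $\Omega$ is finite, and it can be derived when $\Omega$ is infinite, as follows.

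Suppose each $P_i'$ first-order dominates $P_i$. Choose a coupling of $P_i$ and $P_i'$ supported on pairs $(x,y)$ with $x\le y$. Assign distinct states to the finitely many pairs that occur, and let expert $i$'s belief be the $i$-th coupling. The two coordinates, extended by $0$ to the other states, are acts $v\le w$ with laws $P$ and $P'$. By Lemma A.1, $\bar U(P)\le\bar U(P')$.

The *tail* of a deviation $D$ is $G^D(t)=(D_i((t,\infty)))_{i\in N}$. Tails are exactly the right-continuous step functions $\mathbb R\to\mathbb R^n$ that vanish for large $|t|$ and have finitely many jumps, all in $T$. The jumps occur at the support of $D$. Define

$$\langle s,D\rangle=\sum_iD_i\cdot s_i,\qquad \rho(D)=\int_T\max_iG_i^D(t)\,d\varphi(t).$$

Summation by parts gives $\langle s,D\rangle=\sum_i\int G_i^D\,ds_i$. Hence

$$\rho(D)=\max_{s\in S_\varphi}\langle s,D\rangle . \tag{11}$$

The maximum is attained by giving the increments of $\varphi$ between consecutive support points to an expert whose tail is largest there.

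**Lemma A.5.** *For all $D,D'\in\mathcal D$, we have $W(D')-W(D)\le\rho(D'-D)$.*

*Proof.* Write $G,G'$ for the tails of $D,D'$.

**Case 1: both supports lie in a nonempty finite set $C\subset T$ with $|C|\le m$.** Choose an act $v$ with range $C$ and a distribution $r$ with support $C$. Let $d$ be the signed measure of mass zero on $C$ whose tail is $\max_i(G_i'-G_i)$. Then $d\cdot\varphi=\rho(D'-D)$.

For small $\varepsilon>0$, $r+\varepsilon d$ is a distribution, and both $(r+\varepsilon d)+\varepsilon D$ and $r+\varepsilon D'$ are laws of $v$ under suitable profiles. The first dominates the second for every expert. Stochastic Monotonicity and (7) give $d\cdot\varphi+W(D)\ge W(D')$.

**Case 2: the general case.** Case 1 covers infinite $\Omega$, so let $m$ be finite. Choose $k$-point sets $A,B\subset T$ containing the supports of $D,D'$ respectively. We use induction on $|A\setminus B|$. If $A=B$, Case 1 applies.

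Otherwise, for $a\in A\setminus B$, let $a^-<a<a^+$ be its neighbors in $A\cup B\cup\{-\infty,\infty\}$. Some $a\in A\setminus B$ has at most one neighbor in $B\setminus A$. If not, $a\mapsto a^+$ would inject $A\setminus B$ into $B\setminus A$ and miss the left neighbor of $\min(A\setminus B)$. That would contradict $|A\setminus B|=|B\setminus A|$.

Fix such an $a$. Let $b$ be its neighbor in $B\setminus A$ if it has one, and any point of $B\setminus A$ otherwise. Define

$$G''(t)=\begin{cases}G'(t)&\text{if }a^-\le t<a^+,\\ G(t)&\text{otherwise.}\end{cases}$$

The function $G'$ has no jump in $(a^-,a^+)$, and $a^\pm\in A\cup\{b,-\infty,\infty\}$. So all jumps of $G''$ lie in the $k$-point set $A''=(A\setminus\{a\})\cup\{b\}$, and $G''$ is the tail of some $D''\in\mathcal D$.

Case 1 applies to $D,D''$ because $|A\cup\{b\}|=m$. The induction hypothesis applies to $D'',D'$ because $|A''\setminus B|<|A\setminus B|$. Therefore

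$$W(D')-W(D)\le\rho(D'-D'')+\rho(D''-D)=\rho(D'-D).$$

The equality holds because, at each $t$, one of $G'-G''$ and $G''-G$ is zero and the other equals $G'-G$. ∎

### Step 5: The Representation

For $D\in\mathcal D$, let $\Lambda_D=\{s\in S_\varphi:\langle s,D\rangle\ge W(D)\}$. This set is closed and convex. It is nonempty by (11), since Lemma A.5 gives $W(D)\le\rho(D)$.

For every $D'\in\mathcal D$, some $s\in\Lambda_D$ satisfies $\langle s,D'\rangle\le W(D')$. Otherwise the compact convex set

$$\big\{\big(\langle s,D\rangle-W(D),\;W(D')-\langle s,D'\rangle\big):s\in S_\varphi\big\}$$

would be disjoint from $\mathbb R_+^2$. Strict separation would give $\beta,\gamma\ge0$ such that

$$\langle s,\beta D-\gamma D'\rangle<W(\beta D)-W(\gamma D')\qquad\text{for all }s\in S_\varphi .$$

By (11), this contradicts Lemma A.5.

Thus $\min_{s\in\Lambda_D}\langle s,D'\rangle\le W(D')$ for all $D$, with equality when $D=D'$. Let $\boldsymbol\Lambda$ be the Hausdorff closure of $\{\Lambda_D:D\in\mathcal D\}$. It is a collection on $S_\varphi$, and the minimum is continuous in the set. So

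$$W(D')=\max_{\Lambda\in\boldsymbol\Lambda}\min_{s\in\Lambda}\langle s,D'\rangle\qquad\text{for all }D'\in\mathcal D .$$

At a reducible pair with law $P$, apply (7) with $q=P_1$. Since $P_1\cdot\varphi+\langle s,P-P_1\rangle=\sum_iP_i\cdot s_i$, we obtain (2).

### Step 6: The Converse

For any $(\varphi,\boldsymbol\Lambda)$, the function $R(\boldsymbol\mu,\cdot)$ is nondecreasing and equals $\varphi(c)$ at a constant $c$. It also satisfies

$$|R(\boldsymbol\mu,v)-R(\boldsymbol\mu,w)|\le\sum_i\int|\varphi(v)-\varphi(w)|\,d\mu_i .$$

So (2) defines an aggregation rule. This rule is stochastically monotone because the shares are nondecreasing. It satisfies Interiority because $R(\boldsymbol\mu,v)=\int\varphi(v)\,d\mu_1$ at unanimous profiles.

Finally, suppose a rule satisfies (2) at reducible pairs, and let $\boldsymbol\mu,E$ be as in Axiom 1. The case $E=\Omega$ is trivial. Otherwise the experts agree on each state of $E^c$ under both $\boldsymbol\mu$ and $\boldsymbol\mu^E$, so (2) holds for every act at both profiles. Since $\sum_is_i=\varphi$,

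$$\varphi(U_{\boldsymbol\mu}(vEh))=\mu_1(E)\,\varphi(U_{\boldsymbol\mu^E}(v))+\int_{E^c}\varphi(h)\,d\mu_1 .$$

Weak Commutativity follows. ∎

## Appendix B. Proofs for Sections 3.1 and 3.2

A dual-self rule is regular by inspection. It is weakly commutative by Step 6, taking $\varphi(t)=t$ and $s_i(t)=\lambda_it$. It remains to prove that the axioms are sufficient, and to give the counterexample in Theorem 3.2, which is in Appendix C.

### B.1. Proof of Theorem 3.1

Assume Mean Invariance and Weak Commutativity, so that Step 1 applies. For $x<y$ in $T$ and $a\in[x,y]^n$, let $B_{x,y}(a)\in\mathcal P$ be the tuple of distributions on $\{x,y\}$ with mean vector $a$.

If $y'>y$, an act with values $x,y,y'$ has both $B_{x,y}(a)$ and $B_{x,y'}(a)$ as laws under suitable profiles. Mean Invariance gives them the same value. The same argument applies when $x$ is lowered. Any two such intervals lie in a third, so

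$$I(a)=\bar U(B_{x,y}(a))$$

is well defined on $T^n$. Taking $c$ as an endpoint gives $I(c\mathbf 1)=c$. For nonconstant $v$, take $x=\min v$ and $y=\max v$. Mean Invariance then gives

$$U_{\boldsymbol\mu}(v)=I(\boldsymbol\mu\cdot v). \tag{12}$$

The function $I$ is nondecreasing. To see this, let $a\le a'$ in $[x,y]^n$, and let $p_i\le p_i'$ be the corresponding probabilities of $y$. Give three states the probabilities $1-p_i'$, $p_i'-p_i$ and $p_i$. The acts $(x,x,y)\le(x,y,y)$ have mean vectors $a$ and $a'$, so $I(a)\le I(a')$.

By (12), the rule is therefore regular, and $M(x,y;\alpha)=\alpha x+(1-\alpha)y$. Apply (3) to a bet on two states together with a third state paying $c\in T$. This gives

$$I(\alpha a+(1-\alpha)c\mathbf 1)=\alpha I(a)+(1-\alpha)c\qquad\text{for }\alpha\in(0,1]. \tag{13}$$

Theorem 3.3 now supplies $(\varphi,\boldsymbol\Lambda)$. Pairs with two-valued acts are reducible. At unanimous profiles they show that $\varphi$ is linear, so we may rescale to $\varphi(t)=t$. Fix $x<y$ in $T$, and consider the continuous affine map

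$$\lambda(s)=\Big(\frac{s_i(y)-s_i(x)}{y-x}\Big)_{i\in N}\in\Delta N .$$

It carries $\boldsymbol\Lambda$ to a collection $\boldsymbol\Lambda'$ on $\Delta N$. For $P=B_{x,y}(a)$ we have $\sum_iP_i\cdot s_i=\lambda(s)\cdot a$. Hence

$$I(a)=\max_{\Lambda\in\boldsymbol\Lambda'}\min_{\lambda\in\Lambda}\lambda\cdot a\qquad\text{for }a\in[x,y]^n .$$

Both sides satisfy (13). Taking $c=(x+y)/2$ and $\alpha$ small extends the equality to $T^n$. With (12), this proves (1). ∎

### B.2. Proof of Theorem 3.2, Part 1

Assume Pareto, Distribution Invariance and Weak Commutativity. Steps 1–3 apply, and Pareto allows us to take $\varphi(t)=t$. Let $a(D)=(D_i\cdot\varphi)_{i\in N}$ be the mean vector of a deviation.

**Lemma B.1.** *There is a function $J:\mathbb R^n\to\mathbb R$ with $W(D)=J(a(D))$ for all $D\in\mathcal D$.*

*Proof.* Let $D$ be supported in a finite set $A$ with $|A|\le k$. Take distinct $x,z\in A$, and $y\in\mathbb R$ with $z=(1-\theta)x+\theta y$ for some $\theta\in(0,1)$. *Spreading* $z$ produces the deviation

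$$D_i'=D_i+D_i(z)\big[(1-\theta)\delta_x+\theta\delta_y-\delta_z\big].$$

It is supported in $(A\setminus\{z\})\cup\{y\}$, and $a(D')=a(D)$. We first show that $W(D')=W(D)$.

Choose distinct states $\omega_t$ for $t\in A$, and one more state $\omega_*$. Let $v(\omega_t)=t$, and let $v=x$ elsewhere. Let $w$ agree with $v$, except that $w(\omega_z)=x$ and $w(\omega_*)=y$. Choose a belief $r$ whose support is these $|A|+1$ states, with $r(\omega_*)=\theta r(\omega_z)$. For small $\varepsilon>0$, define the beliefs

$$\mu_i=r+\varepsilon\Big[\sum_{t\in A}D_i(t)\delta_{\omega_t}+\theta D_i(z)(\delta_{\omega_*}-\delta_{\omega_x})\Big].$$

Then $\mu_i(\omega_*)=\theta\mu_i(\omega_z)$. It follows that $\boldsymbol\mu\cdot v=\boldsymbol\mu\cdot w$ and $r\cdot v=r\cdot w$.

The laws of $v$ and $w$ are $q+\varepsilon D$ and $q'+\varepsilon D'$, where $q,q'$ are their distributions under $r$. Pareto gives $U_{\boldsymbol\mu}(v)=U_{\boldsymbol\mu}(w)$, so (7) gives $W(D)=W(D')$.

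Now spread all interior points of $A$ onto its endpoints $x<y$, taking $|A|\ge2$ without loss. This turns $D$ into $a(D)(\delta_y-\delta_x)/(y-x)$. Two further spreads, each with a two-point set $A$, replace $[x,y]$ by any larger interval. Thus any two deviations in $\mathcal D$ with the same mean vector can be turned into the same deviation without changing $W$. ∎

By (7), at a reducible pair with $a=\boldsymbol\mu\cdot v$,

$$U_{\boldsymbol\mu}(v)=a_1+J(a-a_1\mathbf 1). \tag{14}$$

If $\Omega$ is infinite, this covers all pairs. If $n<m<\infty$, choose a nonzero $z\in\mathbb R^\Omega$ with $\boldsymbol\mu\cdot z=0$. Such a $z$ is not constant, so for some $t\in\mathbb R$ the act $v+tz$ has a tie. By Pareto it has the same value as $v$, and it has the same mean vector. So (14) holds at all pairs.

Mean Invariance follows, and Theorem 3.1 completes the proof. ∎

## Appendix C. Pairs That Are Not Reducible

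Throughout this appendix, $\Omega$ is finite.

### C.1. Proof of Proposition 3.1, Part 1

We may assume that $v$ is injective, with values $x_1<\dots<x_m$ in states $\omega_1,\dots,\omega_m$. For $2\le j\le m-1$, obtain $v^-$ and $v^+$ by replacing $x_j$ with $x_{j-1}$ and $x_{j+1}$ respectively. Both acts have a tie, and $v^-\le v\le v^+$. Hence $\varphi(U_{\boldsymbol\mu}(v))$ and $R(\boldsymbol\mu,v)$ both lie in $[R(\boldsymbol\mu,v^-),R(\boldsymbol\mu,v^+)]$.

This interval has length at most $\pi_j\ell_j$, where $\pi_j=\max_i\mu_i(\omega_j)$ and $\ell_j=\varphi(x_{j+1})-\varphi(x_{j-1})$. Now $\sum_j\pi_j\le n$ and $\sum_j\ell_j\le2\operatorname{osc}(v)$. By the Cauchy–Schwarz inequality,

$$(m-2)\min_j\sqrt{\pi_j\ell_j}\le\sum_j\sqrt{\pi_j\ell_j}\le\sqrt{2n\operatorname{osc}(v)} .$$

Squaring gives the bound. ∎

### C.2. A Family of Counterexamples

Define

$$\operatorname{gap}(v)=\min_{\omega\ne\omega'}|v(\omega)-v(\omega')|,\qquad\kappa(\boldsymbol\mu)=\min_\omega|\mu_1(\omega)-\mu_2(\omega)| .$$

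For $\lambda\in\Delta N$, let $L(\boldsymbol\mu,v)=\sum_i\lambda_i\,\mu_i\cdot v$.

**Lemma C.1.** *Suppose a function $b$ on profiles has the following properties.*

- *(a) We have $0\le b(\boldsymbol\mu)\le\sum_i\lambda_i\mu_i(\omega)$ for every $\omega$, and $b(\boldsymbol\mu)=0$ if $\kappa(\boldsymbol\mu)=0$.*
- *(b) If expert $i$ moves mass $t$ from one state to another, $b$ changes by at most $\lambda_it$.*

*Then $U_{\boldsymbol\mu}(v)=L(\boldsymbol\mu,v)+\operatorname{gap}(v)\,b(\boldsymbol\mu)$ is an aggregation rule that equals $L$ at reducible pairs. It satisfies Stochastic Monotonicity, Interiority and Weak Commutativity.*

*Proof.* The function is continuous in $v$ and fixes constants. Raising $v(\omega)$ by $t$ changes $\operatorname{gap}(v)$ by at most $t$. By (a), the function is therefore nondecreasing in $v$, so it is an aggregation rule. At reducible pairs the second term vanishes. This gives Interiority and, by Step 6, Weak Commutativity.

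Stochastic Monotonicity is clear if $\operatorname{gap}(v)=0$. Otherwise, a first-order improvement is a finite sequence of transfers of mass to better states. A transfer of mass $t$ by expert $i$ raises $L$ by at least $\lambda_it\operatorname{gap}(v)$. By (b), it lowers the second term by no more than that. ∎

### C.3. Proof of Proposition 3.1, Part 2

Take $\lambda=(\frac12,\frac12,0,\dots,0)$ and $b=\frac12\min\{\kappa,\frac1{2m}\}$. Properties (a) and (b) hold. Any representation (2) at reducible pairs has a linear index, because the rule is expected utility at unanimous profiles. Normalize $\varphi(t)=t$.

Let $v$ have $m$ distinct, equally spaced values. Choose $\boldsymbol\mu$ with $\mu_1$ a point mass and $\mu_2$ uniform on the other states, and put $\mu_i'=(\mu_i+\mu_1)/2$. Then $\kappa(\boldsymbol\mu)=1/(m-1)$ and $\kappa(\boldsymbol\mu')=1/(2(m-1))$. So at both profiles the rule exceeds $L$ by

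$$\beta=\frac{\operatorname{osc}(v)}{4m(m-1)} .$$

Both $R$ and $L$ satisfy $F(\boldsymbol\mu',v)=\frac12F(\boldsymbol\mu,v)+\frac12\mu_1\cdot v$. With $\eta=R(\boldsymbol\mu,v)-L(\boldsymbol\mu,v)$, the errors at the two profiles are therefore $\beta-\eta$ and $\beta-\eta/2$. Since $\beta=2(\beta-\eta/2)-(\beta-\eta)$, one of them has absolute value at least $\beta/3\ge\operatorname{osc}(v)/(12m^2)$. ∎

### C.4. Proof of Theorem 3.2, Part 2

Take $\lambda$ uniform, and define

$$\tau(\boldsymbol\mu)=\min_{\|z\|_\infty=1}\sum_i|\mu_i\cdot z|,\qquad b=\frac1{2n}\min\{\kappa,\tau\}.$$

Property (a) is immediate. A transfer of mass $t$ changes $\kappa$ by at most $t$ and $\tau$ by at most $2t$, so (b) holds. Lemma C.1 gives Stochastic Monotonicity and Weak Commutativity.

For Pareto, let $z=v-w$ satisfy $\boldsymbol\mu\cdot z\ge0$. Then

$$L(\boldsymbol\mu,v)-L(\boldsymbol\mu,w)\ge\frac{\tau(\boldsymbol\mu)\|z\|_\infty}{n}\ge2\|z\|_\infty\,b(\boldsymbol\mu)\ge|\operatorname{gap}(v)-\operatorname{gap}(w)|\,b(\boldsymbol\mu),$$

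so $U_{\boldsymbol\mu}(v)\ge U_{\boldsymbol\mu}(w)$.

Since $n\ge m$, a generic profile $\boldsymbol\mu$ has rank $m$ and $\kappa(\boldsymbol\mu)>0$. At such a profile $b(\boldsymbol\mu)>0$. Let $v$ be injective, and let $\boldsymbol\mu'$ be the profile concentrated on the best and worst states of $v$ with $\boldsymbol\mu'\cdot v=\boldsymbol\mu\cdot v$. The pair $(\boldsymbol\mu',v)$ is reducible because $m\ge3$. Hence

$$U_{\boldsymbol\mu'}(v)=L(\boldsymbol\mu,v)<U_{\boldsymbol\mu}(v).$$

Mean Invariance fails, so the rule is not a dual-self rule. ∎
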